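# Two Stages Capture Almost All the Value of Adaptivity in Many-Armed Trials with Log-Concave Priors

Claude

*Autonomous unpublished manuscript*

## Abstract

A randomized controlled trial (RCT) can be designed to return a *certificate*: a treatment together with a high-probability lower bound on its effect. Cortes-Gomez, Raman, Singh and Wilder found in simulations that two stages recover much of what full adaptivity adds to the certificate. We prove a result of this kind for trials with many arms, under every log-concave prior, however correlated.

Consider $n$ arms, Gaussian or Bernoulli outcomes, and $T\ge n\log n$ samples. A two-stage design closes a $1-O(\sqrt{\log\log n/\log n})$ fraction of the gap in expected certificate between the uniform single-stage RCT, analyzed with a union bound, and an experimenter who is told the true means. If the prior is also exchangeable, the design need not know it. Without log-concavity, two stages may capture a vanishing fraction of the gain from adaptivity.

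For Gaussian outcomes and a fixed confidence level, we also determine the worst-case expected shortfall of the best design over log-concave priors. In units of $\sqrt{n/T}$, it has order $1$ for one stage, $\sqrt{\log^{(r)}n}/\log n$ for any fixed number $r\ge2$ of stages, and $1/\log n$ for full adaptivity. Here $\log^{(r)}$ is the $r$-fold iterated logarithm.

## 1 Introduction

Trials that compare many treatments are often run to justify adopting one of them. What matters then is how large an effect can be guaranteed for the chosen treatment. A uniform RCT serves this goal poorly, because most of its samples go to treatments that will not be chosen. Fully adaptive trials avoid the waste, but they need quick outcomes and constant changes to the assignment rule.

Cortes-Gomez et al. [1] proposed a compromise: screen the arms in one stage and certify the survivors in a second. They asked whether anything more elaborate is needed. In their simulations, two stages captured up to 69% of the improvement that a fully adaptive algorithm achieved over the uniform RCT. Their theorems compare two-stage policies with one another, so they leave this question open. They also ask what a third or fourth stage would add.

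We answer both questions, asymptotically in the number of arms, when the prior is log-concave. This class contains every multivariate Gaussian prior and the uniform and Beta priors in the synthetic experiments of [1]. It is preserved by convex restrictions such as a monotone dose response.

We make three main contributions. Throughout, $T\ge n\log n$ and $\tau=\sqrt{n/T}$.

First, for *each* log-concave prior, with Gaussian or Bernoulli outcomes, two stages capture all but a vanishing fraction of the largest possible improvement over the standard RCT (Theorem 5). Fixed-size versions of the greedy rule of [1] and, for exchangeable priors, of their top-$k$ rule already do so.

Second, for Gaussian outcomes and a fixed confidence level, we determine what each stage is worth (Theorem 7). The table gives the order of the expected distance from the certificate to the best mean, for the best design against the worst log-concave prior.

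| Designs | Worst-case shortfall |
|---|---|
| one stage, any allocation | $\tau$ |
| $r\ge2$ stages, any allocation | $\tau\,(\log^{(r)}n)^{1/2}/\log n$ |
| fully adaptive | $\tau/\log n$ |
| $r\ge1$ stages, uniform over surviving arms | $\tau\,(\log^{(r)}n)^{3/2}/\log n$ |

The second stage gains a factor of order $\log n/\sqrt{\log\log n}$. All later stages together gain only a factor of order $\sqrt{\log\log n}$.

Third, we show that the first result fails without log-concavity, and that its rate is optimal up to a factor $\log\log n$ (Proposition 8).

### 1.1 Related work

Our objective is close to simple regret [2], and the rates in the table hold for Bayesian simple regret as well. With unrestricted means, the adaptive minimax rate is $\tau$ [3, 4]. Agarwal et al. [5] showed that best-arm identification in $r$ rounds costs an extra factor $\log^{(r)}n$ in samples. Our stage schedules follow [3, 5], and our Lemma 9 is a round-elimination argument in the spirit of [5]. The new phenomenon is that log-concavity divides these rates by $\log n$ once there are two stages. The nested subsets we use resemble the brackets of Katz-Samuels and Jamieson [6].

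Komiyama et al. [7] find the rate of Bayesian simple regret for a fixed regular prior as $T\to\infty$. Our bounds are uniform over priors, which may depend on $n$ and $T$. Imbens, Qin and Wager [8] show that batched elimination improves the error exponent of the uniform RCT when there are at least three arms. Li et al. [9] study adaptive sampling for a posterior certificate under a Gaussian prior. Our certificates have frequentist coverage, and the prior only guides the design.

Retaining few variables while preserving their maximum has been studied for independent variables [10] and for Gaussian processes [11, 12]. In our setting the variables are observed through noise, and the loss must be small compared with that noise however diffuse the prior is. Three of our tools are standard: the comparison of a log-concave tail with an exponential one [13], the use of deferred coin flips to charge discarded items to retained ones [14], and the exchange argument for ranking by sample means [15].

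## 2 Certificates from Multi-Stage RCTs

### 2.1 Problem Formulation

There are $n$ arms with means $\mu=(\mu_1,\dots,\mu_n)$. Outcomes are independent. They are either $N(\mu_i,1)$, in which case we set $\sigma=1$, or Bernoulli$(\mu_i)$, in which case $\sigma=1/2$.

A *design* collects at most $T$ samples and may be randomized. It has *$r$ stages* if it samples in $r$ batches, each allocated using only the earlier batches. An *elimination design* starts from all $n$ arms, samples the surviving arms equally often in each stage, and may discard arms between stages.

**Definition 1 (Certificate).** A design returns an arm $J$ and a number $L$. It is *valid* if, for every $\mu$,
$$\Pr_\mu(L>\mu_J)\le\delta\qquad\text{and}\qquad \mathbb E_\mu L\le\mathbb E_\mu\mu_J .$$

The second condition stops a design from inflating $\mathbb EL$ on the event where it is allowed to be wrong.

Write $M_S=\max_{i\in S}\mu_i$. Under a prior on $\mu$, the *value* of a design is $V=\mathbb EL$, as in [1]. No valid design, however adaptive, has value above $V^*=\mathbb EM_{[n]}$. We call $R=V^*-V$ the *shortfall*.

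**Definition 2 (Log-concave prior).** A prior is *log-concave* if it has a density $e^{-U}$ on some affine subspace, where $U$ is convex and may take the value $+\infty$.

**Standing assumptions.** We take $0<\delta\le1/2$, $T\ge n\log n$, and $n$ sufficiently large. Logarithms are natural. We write $\tau=\sqrt{n/T}$, $\ell_0=n$ and $\ell_{j+1}=\log\ell_j$, so that $\ell_r=\log^{(r)}n$. The letters $c,C$ denote positive constants that never depend on $n$, $T$ or the prior. They are absolute in Sections 2 and 3. In Section 4 they, and the threshold on $n$, may depend on $\delta$ and $r$.

### 2.2 Certificate estimation

Suppose a set $S$ of $k$ arms has been chosen, and each receives $t$ fresh samples with mean $\bar Y_i$. Report the arm $J$ with the largest sample mean, together with
$$L=\bar Y_J-w,\qquad w=\sigma\sqrt{2\log(k/\delta)/t}.\tag{1}$$
The margin in [1] is computed for a single arm. We use $\delta/k$ because $J$ depends on the data.

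**Lemma 1.** *The certificate (1) is valid. Conditionally on $\mu$ and the earlier data,*
$$M_S-w\le\mathbb EL\le M_S-\frac{w}{2\log_2(2k)}.$$

The *standard RCT* is (1) with $S=[n]$ and $t=\lfloor T/n\rfloor$. By Lemma 1, under every prior its shortfall satisfies
$$V^*-V_{\rm RCT}\ge c\,\tau\sqrt{\log(n/\delta)}/\log n.\tag{2}$$

The margin in a second stage is negligible once only $n/\log^4n$ arms remain. The task is therefore to discard nearly all arms while losing much less than $\tau/\sqrt{\log n}$. This is smaller than the standard error of any one arm in a uniform first stage.

## 3 Finding Near-Optimal Two-Stage Designs

### 3.1 The Cost of Discarding Arms

We begin with a single arm. Under a log-concave law, an arm that rarely wins also wins by little.

**Lemma 2.** *Let $\mu$ be log-concave, $|S|\ge2$ and $i\in S$. Put $G=\mu_i-M_{S\setminus\{i\}}$, $p=\Pr(G>0)$ and $d=\mathbb E[M_S-M_{S\setminus\{i\}}]$.*

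*(a) If $p\le\theta\le e^{-2}$, then $d\le 2p\,(\mathbb EM_S-\mathbb E\mu_i)/\log(1/\theta)$.*

*(b) If $p\le1/2$, then $d\le6p\sqrt{\operatorname{Var}G}$.*

Part (a) alone says nothing about a trial, because the depth $\mathbb EM_S-\mathbb E\mu_i$ can be arbitrarily large. The next lemma ties the loss to the sampling noise. It says that a quarter of the arms can be marked for removal *before any data are seen*, provided a few may be rescued afterwards.

**Lemma 3 (Rescue lemma).** *Let $A$ be a set of $N$ arms with a log-concave prior, each sampled $t\ge1$ times. In each case below there are a fixed set $A'\subset A$ of size $\lfloor3N/4\rfloor$ and a data-dependent set $B\subseteq A$, with $A'\cup B\neq\emptyset$, such that:*

*(a) for any given $K\ge2$, if $N\ge55$,*
$$|B|\le N/K+\sqrt N\qquad\text{and}\qquad\mathbb E[M_A-M_{A'\cup B}]\le\frac{C\sqrt{\log K}}{\sqrt t\,\log N};$$

*(b) $|B|\le1$ and $\mathbb E[M_A-M_{A'\cup B}]\le C/\sqrt t$.*

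The idea is that the best arm's sample mean is close to its true mean. So the best arm can lie deep below the posterior expectation of the maximum only if its sample mean is far above its own posterior mean. Few arms are surprising in this way, and we rescue them. We then visit the other arms from the deepest upwards. This order lets us charge the loss from each discarded arm to the depth of the true best arm.

### 3.2 Nested Screening

Since $A'$ does not depend on the data, many applications of Lemma 3 can be run in the same batch.

**Algorithm 1: Nested screening**

*Input:* a set $A$ of $N$ arms, a budget $s$, and a reduction factor $K$.

1. Set $A_0=A$. While $|A_j|>N/(2K)$, choose $A_{j+1}\subset A_j$ of size $\lfloor3|A_j|/4\rfloor$. Let $A_m$ be the last set.
2. In one batch, for each level $j<m$, draw $t_j=\lfloor(6/5)^js/(10N)\rfloor$ samples from every arm of $A_j$.
3. Using the level-$j$ samples, choose $B_j\subseteq A_j\setminus A_{j+1}$ of size at most $b_j=\lfloor|A_j|/(16K)+\sqrt{|A_j|}\rfloor$.
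4. Return $S=A_m\cup B_0\cup\dots\cup B_{m-1}$.

At each level, $A_{j+1}$ and the rule for $B_j$ are chosen to minimize $\mathbb E[M_{A_j}-M_{A_{j+1}\cup B_j}]$ under the prior.

**Proposition 4.** *Let $A$ be a set of $N\ge C$ arms with a log-concave prior. Let $2\le K\le N^{1/4}$ and $s\ge15N\log K$. One stage of at most $s$ samples can select a set $S$ with $|S|\le N/K$ and*
$$\mathbb E[M_A-M_S]\le C\sqrt{N/s}\;\frac{(\log K)^\gamma}{\log N},$$
*where (a) $\gamma=1/2$ using Algorithm 1, and (b) $\gamma=3/2$ using uniform allocation.*

We now define two designs. Each spends $\lfloor T/2\rfloor$ samples on screening. It divides the remaining samples equally among the survivors and reports (1).

- The **nested design** screens with Algorithm 1 and $K=\log^4n$.
- The **greedy design** samples all arms equally. It then selects $k=\lfloor n/\log^4n\rfloor$ arms one at a time, each maximizing the posterior expectation of $M_S$ for the enlarged set $S$. This is a fixed-size version of the Bayesian rule in [1].

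**Theorem 5.** *Under the standing assumptions, for Gaussian or Bernoulli outcomes and every log-concave prior, both designs are valid and satisfy*
$$V-V_{\rm RCT}\ge\left(1-\frac{C(\log\log n)^\gamma}{\sqrt{\log n}}\right)(V^*-V_{\rm RCT}),$$
*with $\gamma=1/2$ for the nested design and $\gamma=3/2$ for the greedy design.*

The benchmark $V^*$ dominates every valid adaptive design, including the Bayes-optimal one.

The conclusion does not come from slack in the margin (1). For Gaussian outcomes and $1/n\le\delta\le1/4$, it also holds when the standard RCT uses the smallest constant margin that gives coverage. We verify this after the proof.

### 3.3 Removing the Prior

The *prior-free nested design* chooses the sets $A_j$ arbitrarily. It takes $B_j$ to be the $b_j$ arms of $A_j\setminus A_{j+1}$ with the largest level-$j$ sample means. The *top-$k$ design* replaces greedy selection by the $k=\lfloor n/\log^4n\rfloor$ largest sample means.

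**Corollary 6.** *Suppose the prior has a finite mean and is a mixture of exchangeable log-concave laws. Then the bound of Theorem 5 holds for the prior-free nested design with $\gamma=1/2$, and for the top-$k$ design with $\gamma=3/2$.*

This covers, for example, normal random-effects models with unknown mean and variance. Neither design estimates any parameter of the prior.

## 4 Comparison with Adaptive Designs

For a class of designs, define the *worst-case shortfall* as the supremum over log-concave priors of the infimum of $R$ over valid designs in the class. The design may depend on the prior.

**Theorem 7.** *Fix $\delta$ and $r$, and let outcomes be Gaussian. Under the standing assumptions, the worst-case shortfall is*

1. *$\Theta(\tau)$ for single-stage designs;*
2. *$\Theta(\tau\sqrt{\ell_r}/\log n)$ for $r$-stage designs, if $r\ge2$;*
3. *$\Theta(\tau/\log n)$ for fully adaptive designs;*
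4. *$\Theta(\tau\,\ell_r^{3/2}/\log n)$ for $r$-stage elimination designs, if $r\ge1$.*

*The upper bounds also hold for Bernoulli outcomes. The same four rates hold for the Bayesian simple regret $V^*-\mathbb E\mu_J$.*

The lower bound in item 4 applies to every $r$-stage design whose first stage is uniform over all arms, whatever inference it uses. For $r=2$, a uniform first stage therefore costs a factor of order $\log\log n$ in the worst case.

Finally, we examine the limits of Theorem 5. For a given prior, let $V_2$ and $V_\infty$ be the suprema of the value over valid two-stage designs and over all valid designs. The fraction of the gain from adaptivity that two stages capture is
$$\phi=\frac{V_2-V_{\rm RCT}}{V_\infty-V_{\rm RCT}}.$$

**Proposition 8.** *Fix $\delta$, and let outcomes be Gaussian.*

*(a) There are exchangeable priors, not log-concave, for which $\phi\to0$ as $n\to\infty$.*

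*(b) There are log-concave priors for which $1-\phi\ge c/\sqrt{\log n\,\log\log n}$.*

The prior in (a) hides one good arm among identical ones. Such an arm wins rarely but by a large margin, which is the behavior that Lemma 2 excludes.

## 5 Conclusion and Limitations

Under a log-concave prior with many arms, one interim analysis captures nearly all of the improvement that adaptivity offers over the standard RCT. For Gaussian outcomes, the worst-case value of every further stage is now known up to constants.

The results are asymptotic and converge slowly, so they give no numerical guarantee for a trial with ten arms. Theorem 5 compares against the standard RCT. Single-stage designs with tuned allocations or data-dependent margins are compared only in the worst case, through Theorem 7. We do not analyze the cost of the minimization in Algorithm 1, although the prior-free designs need only sorting. Our lower bounds are proved for Gaussian outcomes only.

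## Appendix: Proofs

We use four standard facts.

**(F1)** A log-concave law $P$ has finite moments and log-concave marginals. For convex sets $E,F$ and $\lambda\in(0,1)$, it satisfies $P(\lambda E+(1-\lambda)F)\ge P(E)^\lambda P(F)^{1-\lambda}$ [16, 17]. Both of our likelihoods are log-concave in $\mu$, even under adaptive sampling, so posteriors remain log-concave.

**(F2)** If a law has density $e^{-t|x|^2/2-U(x)}$ on an affine subspace, with $U$ convex, then every $b$-Lipschitz function has variance at most $b^2/t$ [17]. This applies to the posterior after $t$ samples from each arm. Indeed, the negative log-likelihood of each arm has second derivative at least $t$ in both models.

**(F3)** The mean $X$ of $t$ samples from arm $i$ satisfies $\mathbb Ee^{\lambda(X-\mu_i)}\le e^{\lambda^2\sigma^2/(2t)}$ for all real $\lambda$. Hence its error exceeds $u$ with probability at most $e^{-tu^2/(2\sigma^2)}$. The expected maximum of $k$ such errors is at most $\sigma\sqrt{2\log k/t}$.

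**(F4)** The maximum $\Xi_n$ of $n$ independent standard normals has mean $\sqrt{2\log n}-O(\ell_2/\sqrt{\log n})$. Moreover, $\sqrt{2\log n}\,(\Xi_n-\mathbb E\Xi_n)$ converges in law to a standard Gumbel variable minus Euler's constant [18].

### Proof of Lemma 1

Coverage follows from (F3) and a union bound. Jensen's inequality gives $\mathbb EL\ge M_S-w$.

Next, $L-\mu_J\le\max_{i\in S}(\bar Y_i-\mu_i)-w$. Put $x=\log(1/\delta)/\log(k/\delta)$, so that $x\ge1/\log_2(2k)$. By (F3),
$$\mathbb E[L-\mu_J]\le-w(1-\sqrt{1-x})\le-wx/2.$$
This gives the second validity condition and, since $\mu_J\le M_S$, the upper bound. ∎

### Proof of Lemma 2

The function $G$ is concave in $\mu$, so $F(u)=\Pr(G>u)$ is log-concave by (F1). Also $d=\mathbb EG_+$ and $\mathbb EM_S-\mathbb E\mu_i=\mathbb EG_-$. If $p=0$ then $d=0$, so assume $p>0$.

(a) By right-continuity, $F$ is positive near $0$. So $\log F$ has a supergradient $-\lambda$ at $0$, and $F(u)\le pe^{-\lambda u}$ for all $u$. Since $F(u)\to1>p$ as $u\to-\infty$, we have $\lambda>0$. Therefore $d\le p/\lambda$, while
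$$\mathbb EG_-\ge\int_0^{\log(1/p)/\lambda}(1-pe^{\lambda u})\,du=\frac{\log(1/p)-1+p}{\lambda}\ge\frac{\log(1/\theta)}{2\lambda}.$$
Combining the two bounds proves (a).

(b) Let $v=\sqrt{\operatorname{Var}G}$, which is positive because $0<p<1$. Put $u_0=\mathbb EG-2v$. Chebyshev's inequality gives $F(u_0)\ge3/4$ and $F(u_0+4v)\le1/4$. Since $F(0)\le1/2$, we have $u_0<0$. Log-concavity then gives $F(u+4v)\le F(u)/3$ for all $u\ge0$. Thus $d\le4vp\sum_{j\ge0}3^{-j}=6vp$. ∎

### Proof of Lemma 3

Let $X$ be the vector of sample means. Put
$$m_i=\mathbb E[\mu_i\mid X],\qquad f=\mathbb E[M_A\mid X],\qquad H_i=f-m_i\ge0.$$
Let $I$ be the least index maximizing $\mu_i$ over $A$. It is a function of $\mu$ alone. We first prove (a).

*Step 1: the best arm is shallow unless it is surprising.* Let $W$ consist of the $\lfloor N/K\rfloor$ arms with the largest values of $X_i-m_i$. Let $b$ be the largest such value outside $W$.

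Since $X_i-m_i=\mathbb E[X_i-\mu_i\mid X]$, Jensen's inequality and (F3) give $\mathbb Ee^{\lambda(X_i-m_i)}\le e^{\lambda^2/(2t)}$. More than $N/K$ arms have $X_i-m_i\ge b$. Hence, for $\lambda>0$,
$$\mathbb Ee^{\lambda b_+}\le1+\frac KN\sum_i\mathbb Ee^{\lambda(X_i-m_i)}\le2Ke^{\lambda^2/(2t)}.$$
Applying Jensen's inequality and optimizing over $\lambda$ gives $\mathbb Eb_+\le\sqrt{2\log(2K)/t}$.

On the event $I\notin W$,
$$H_I\le|f-M_A|+|\mu_I-X_I|+b_+.$$
The first term has mean at most $t^{-1/2}$ by (F2). So does the second, as one sees by conditioning on $\mu$. Therefore $Q=\mathbb E[H_I\mathbf 1\{I\notin W\}\mid X]$ satisfies
$$\mathbb EQ\le\bigl(2+\sqrt{2\log(2K)}\bigr)/\sqrt t.\tag{3}$$

*Step 2: one pass over the arms.* For now, form $A'$ by including each arm according to a fair coin, independently of everything else. Condition on $X$, and set $\theta=N^{-1/2}\le e^{-2}$.

Start with the current set equal to $A$, and visit the arms outside $W$ in order of nonincreasing $H_i$. When $i$ is visited, let $\mathcal E_i$ be the event that $\mu_i$ strictly exceeds the mean of every other arm in the current set. Let $p_i$ be its posterior probability.

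- If $p_i>\theta$, call $i$ *heavy* and keep it.
- Otherwise call $i$ *light*, and discard it unless $i\in A'$.

Let $B$ consist of $W$ and the heavy arms. An arm that is alone in the current set is heavy. So the final set is nonempty, and it is contained in $A'\cup B$.

Fix the coins. The events $\mathcal E_i$ of the visited arms that are kept are disjoint, because each such arm is present whenever another is visited. So there are fewer than $1/\theta$ heavy arms, and $|B|\le N/K+\sqrt N$.

On $\mathcal E_i$, the arm $I$ either equals $i$ or was discarded earlier. In both cases $I\notin W$ and $H_I\ge H_i$. By disjointness,
$$\sum_{i\text{ visited and kept}}p_iH_i\le Q.\tag{4}$$

*Step 3: the loss.* The posterior expected maximum of the current set never exceeds $f$. By Lemma 2(a), discarding a light arm $i$ lowers it by at most $4p_iH_i/\log N$.

The number $p_i$ depends only on the coins of arms visited before $i$. Averaging over the coins therefore gives
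$$\mathbb E\sum_{i\text{ discarded}}p_iH_i=\mathbb E\sum_{i\text{ light and kept}}p_iH_i\le Q,$$
by (4). Averaging over $X$ as well, we obtain $\mathbb E[M_A-M_{A'\cup B}]\le4\,\mathbb EQ/\log N$.

*Step 4: fixing the coins.* The expected loss given the coins is nonnegative. By Markov's inequality, it exceeds three times its mean with probability less than $1/3$. Likewise $|A'|>3N/4$ with probability less than $2/3$.

Fix an outcome of the coins for which neither happens. Enlarge $A'$ to size $\lfloor3N/4\rfloor$, leaving the rule for $B$ unchanged. Together with (3), this proves (a).

For (b), run the same pass with $W=\emptyset$ and $\theta=1/2$. At most one arm is heavy. The function $G$ of Lemma 2 is $\sqrt2$-Lipschitz, so by Lemma 2(b) and (F2), discarding $i$ costs at most $6p_i\sqrt{2/t}$. The coin argument and disjointness give $\mathbb E\sum_{i\text{ discarded}}p_i\le1$. Conclude as in Step 4. ∎

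### Proof of Proposition 4

(a) Since $|A_j|\le(3/4)^jN$, Algorithm 1 uses at most $(s/10)\sum_j(9/10)^j=s$ samples. For large $N$,
$$|S|\le\frac N{2K}+\frac N{4K}+8\sqrt N\le\frac NK.$$
Adding the same arms to two nested sets cannot increase the difference of their maxima. Telescoping over the levels therefore gives, for every $\mu$ and all data,
$$M_A-M_S\le\sum_{j<m}\bigl(M_{A_j}-M_{A_{j+1}\cup B_j}\bigr).\tag{5}$$

Each $A_j$ is a fixed set, so its marginal prior is log-concave. For $j<m$ we have $|A_j|\ge\sqrt N$ and $t_j\ge(6/5)^js/(20N)$. Lemma 3(a), applied with $16K$ in place of $K$, bounds the expectation of the $j$th term by
$$C(5/6)^{j/2}\sqrt{N/s}\,\sqrt{\log K}/\log N.$$
Summing over $j$ proves (a).

(b) Split the samples of each arm into $m=\lceil\log_{8/7}K\rceil\le9\log K$ folds. Each fold has $t=\lfloor s/(Nm)\rfloor\ge s/(2Nm)$ samples per arm. Process the folds in order, starting from the set $A$.

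While the current set has size $N'>N/K$, apply Lemma 3(a) to it with parameter $16$. Use the next fold as data and the posterior from the earlier folds as prior. The new set has size at most $3N'/4+N'/16+\sqrt{N'}\le7N'/8$, and the expected loss is at most $C/(\sqrt t\log N)$.

At most $m$ steps are needed. The total loss is at most $Cm^{3/2}\sqrt{N/s}/\log N$. ∎

### Proof of Theorem 5

Validity follows from Lemma 1. We claim that both screening rules satisfy
$$\mathbb E[M_{[n]}-M_S]\le C\tau\,\ell_2^\gamma/\log n.\tag{6}$$
For the nested design, this is Proposition 4(a).

For the greedy design, let $g(S)$ be the posterior expectation of $M_S$. Proposition 4(b) with $K=\log^5n$ gives a set $S^\circ$ that satisfies (6) and has size at most $l=\lfloor n/\log^5n\rfloor$.

Let $S_j$ be the first $j$ greedy choices. As in [19], monotonicity and submodularity give $g(S^\circ)-g(S_j)\le l\,(g(S_{j+1})-g(S_j))$. Since $(k-1)/l\ge\frac12\log n$, it follows that
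$$g(S^\circ)-g(S_k)\le n^{-1/2}\bigl(g([n])-g(S_1)\bigr).$$
The arm in $S_1$ has the largest posterior mean, so in expectation it is at least as good as the arm with the largest sample mean. By (F3), the right side therefore has expectation at most $C\tau\sqrt{(\log n)/n}$. This proves (6).

At most $n/\log^4n$ arms survive, so the second-stage margin is at most $C\tau\sqrt{\log(n/\delta)}/\log^2n$. By Lemma 1,
$$R\le C\tau\left(\frac{\ell_2^\gamma}{\log n}+\frac{\sqrt{\log(n/\delta)}}{\log^2n}\right).\tag{7}$$
Dividing by (2) gives $R\le C\ell_2^\gamma(\log n)^{-1/2}(V^*-V_{\rm RCT})$, which is the theorem. ∎

*Other constant margins.* Let outcomes be Gaussian, let $1/n\le\delta\le1/4$, and put $t=\lfloor T/n\rfloor$. Suppose the standard RCT uses a constant margin $w$ that gives coverage at $\mu=0$. Then $w\sqrt t$ is at least the $3/4$-quantile of $\Xi_n$.

The Gumbel $3/4$-quantile is about $1.246$, which exceeds Euler's constant. By (F4), the shortfall at every $\mu$ is at least $w-\mathbb E\Xi_n/\sqrt t\ge c\tau/\sqrt{\log n}$. Dividing (7) by this bound gives the same conclusion.

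### Proof of Corollary 6

The bounds (2) and (7) are preserved under mixtures. So it suffices to prove (7) for one exchangeable log-concave prior.

Suppose all arms of a set $A$ are sampled equally often, with sample means $X$. Let $i,j\in A\setminus U$ satisfy $X_i\ge X_j$, and put $D(\mu)=M_{U\cup\{i\}}-M_{U\cup\{j\}}$. Let $\tilde\mu$ be $\mu$ with coordinates $i$ and $j$ exchanged, and let $\Lambda$ be the likelihood.

We have $D(\tilde\mu)=-D(\mu)$. If $\mu_i>\mu_j$, then $D(\mu)\ge0$, and $\Lambda(\mu)\ge\Lambda(\tilde\mu)$ by the monotone likelihood ratio property. By exchangeability, the posterior mean of $D$ is a positive multiple of
$$\mathbb E_{\rm prior}\bigl[D(\mu)\,(\Lambda(\mu)-\Lambda(\tilde\mu))\,\mathbf 1\{\mu_i>\mu_j\}\bigr]\ge0.$$

Thus the best way to add a given number of arms to a fixed set is to take those with the largest sample means. By exchangeability, all choices of $A_{j+1}$ are equivalent. So the prior-free choices attain the minimum in Algorithm 1, and top-$k$ selection is at least as good as greedy selection. Hence (6) and (7) hold. ∎

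### Proof of Theorem 7: upper bounds

Whenever a screening step returns fewer arms than intended, we pad the set. After the first stage, Proposition 4 is applied to the posterior of the surviving arms, which is log-concave by (F1).

*Items 2 and 4.* For $r=1$, item 4 follows from Lemma 1. For $r\ge2$, give each stage $s=\lfloor T/r\rfloor$ samples. Put $n_1=n$ and $n_{j+1}=\lfloor n/\ell_{r-j}^3\rfloor$ for $1\le j<r$.

In stage $j<r$, apply Proposition 4 with $N=n_j$ and $K=n_j/n_{j+1}$. Its hypotheses hold for large $n$, and $\log K\le C\ell_{r-j+1}$. Use part (a) for item 2 and part (b) for item 4.

The first stage loses at most $C\tau\ell_r^\gamma/\log n$. For $j\ge2$ we have $\sqrt{n_j/s}\le C\tau\ell_{r-j+1}^{-3/2}$, so stage $j$ loses at most $C\tau/\log n$. The last stage applies (1) to at most $n/\log^3n$ arms, with margin at most $C\tau/\log n$.

*Item 3.* In stage $j=0,1,\dots$, halve the $\lfloor n/2^j\rfloor$ surviving arms using Proposition 4(b), with $K=2$ and budget $\lfloor(3/4)^jT/8\rfloor$. Stop when at most $n/\log^3n$ arms remain.

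These stages use at most $T/2$ samples. They lose at most $\sum_jC\tau(2/3)^{j/2}/\log n\le C\tau/\log n$. Spend the remaining samples on (1).

*Item 1.* Put $t_j=\lfloor(6/5)^jT/(20n)\rfloor$. Starting from $A_0=[n]$, apply Lemma 3(b) with $t=t_j$ to obtain $A_{j+1}\subset A_j$, until the set is empty. In one batch, give every arm of $A_j$ two independent groups of $t_j$ samples. This uses at most $T$ samples.

The first group at level $j$ determines $B_j$, which contains at most one arm. The last level's $B_j$ is nonempty. By the telescoping in (5), $S=\bigcup_jB_j$ satisfies
$$\mathbb E[M_{[n]}-M_S]\le\sum_jC/\sqrt{t_j}\le C\tau.$$

If $B_j$ is nonempty, let $Y_j$ be its arm's mean in the second group. Report the arm with the largest $Y_j$, and
$$L=\max_jY_j-w,\qquad w=\sum_j\sigma\sqrt{2\log(2^{j+1}/\delta)/t_j}\le C\tau.$$
Level $j$ violates coverage with probability at most $\delta2^{-j-1}$. Also $\mathbb E_\mu[L-\mu_J]\le\sum_j\sigma/\sqrt{t_j}-w\le0$. So the design is valid. Jensen's inequality gives $\mathbb EL\ge\mathbb EM_S-w$, and hence $R\le C\tau$.

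All four designs are valid, so these bounds also apply to $V^*-\mathbb E\mu_J$. ∎

### Proof of Theorem 7: lower bounds

Outcomes are now Gaussian. We bound $V^*-\mathbb E\mu_J$ from below without using $L$. This covers both the shortfall and the simple regret.

For $\mu\in[0,h]^n$ and $x\in[0,h]$, let $\mu^i$ be $\mu$ with its $i$th coordinate replaced by $x$. Define
$$\pi=\frac1n\sum_i\Pr_{\mu^i}(J=i).$$

**Lemma 9.** *The following bounds hold for all such $\mu$ and $x$.*

*(a) If $h=\tau/5$, every design has $\pi\le1/n+1/10$.*

*(b) If $\kappa\ge1$ and $h=\tau\sqrt{\ell_r/(4\kappa)}$, every $r$-stage design has $\pi\le1/\kappa+r\ell_{r-1}^{-1/8}$. The term $1/\kappa$ can be omitted if the first stage samples all arms equally often.*

*Proof.* (a) Let $N_i$ be the number of samples of arm $i$. The Kullback–Leibler divergence of the experiment under $\mu$ from the experiment under $\mu^i$ is at most $h^2\mathbb E_\mu N_i/2$. Pinsker's inequality gives
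$$\Pr_{\mu^i}(J=i)\le\Pr_\mu(J=i)+\tfrac h2\sqrt{\mathbb E_\mu N_i}.$$
Average over $i$, using concavity and $\sum_iN_i\le T$.

(b) Put $\kappa_1=\kappa$, and $\kappa_j=\sqrt{\ell_{r+1-j}}$ for $2\le j\le r+1$. Since $\ell_r\le\sqrt{\ell_{r-1}}$, we have
$$\kappa_{j-1}h^2/\tau^2\le\tfrac12\log\kappa_j\qquad(2\le j\le r+1).\tag{8}$$

Let $N_{i,j}$ count the samples of arm $i$ through stage $j$. For $j\le r$, let $F_{i,j}$ be the event that $j$ is the first stage with $N_{i,j}>\kappa_jT/n$. Let $F_{i,r+1}$ be the event that there is no such stage and $J=i$. These events cover $\{J=i\}$. For each $j$, at most $n/\kappa_j$ of the events $F_{1,j},\dots,F_{n,j}$ occur.

The probability of $F_{i,1}$ does not depend on the means. So these events contribute at most $1/\kappa$ to $\pi$, and nothing if the first stage is uniform.

For $j\ge2$, the event $F_{i,j}$ is determined by the first $j-1$ stages and the design's random seed. On it, $N_{i,j-1}\le\kappa_{j-1}/\tau^2$. Let $\Lambda$ be the likelihood ratio of $\mu^i$ to $\mu$ for those stages. Then $\Lambda^2e^{-(x-\mu_i)^2N_{i,j-1}}$ is the likelihood ratio for a shift twice as large, so it has mean $1$ under $\mu$. Cauchy–Schwarz and (8) give
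$$\Pr_{\mu^i}(F_{i,j})\le\bigl(\kappa_j^{1/2}\Pr_\mu(F_{i,j})\bigr)^{1/2}.$$
By concavity, the average over $i$ is at most $\kappa_j^{-1/4}\le\ell_{r-1}^{-1/8}$. Sum over $j$. ∎

*Items 2, 3 and 4.* Let $Z_1,\dots,Z_n$ be independent standard exponential variables conditioned to lie in $[0,2\log n]$. Put $\mu_i=aZ_i$ with $a=h/(2\log n)$. This prior is log-concave, and $\Pr(Z_i>y)\le e^{-y}$.

Without the conditioning, the maximum has mean at least $\log n+1/2$. The conditioning lowers this by at most $(2\log n+1)/n$. So $V^*\ge a\log n$ for large $n$.

Suppose Lemma 9 gives $\pi\le\bar\pi$, where $\bar\pi\ge1/n$. In the term $\Pr(J=i,Z_i>y)$, condition on $Z_i$. By independence, the other coordinates still follow the prior. Summing over $i$ yields
$$\Pr(Z_J>y)\le n\bar\pi e^{-y}.\tag{9}$$
Integrating gives $\mathbb EZ_J\le\log(n\bar\pi)+1$. Therefore
$$V^*-\mathbb E\mu_J\ge\frac h{2\log n}\bigl(\log(1/\bar\pi)-1\bigr).$$

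- For item 3, use Lemma 9(a) with $\bar\pi=e^{-2}$.
- For item 2, use Lemma 9(b) with $\kappa=10$ and $\bar\pi=e^{-2}$.
- For item 4, use Lemma 9(b) with $\kappa=1$ and $\bar\pi=r\ell_{r-1}^{-1/8}$. Then $\log(1/\bar\pi)=\ell_r/8-\log r$.

*Item 1.* Let $q=\lfloor n/2\rfloor$. For $j\le q$, take independent $g_j\sim N(0,1)$ and $\Delta_j\sim N(0,\tau^2)$, and put
$$\mu_{2j-1}=\rho g_j+\Delta_j,\qquad\mu_{2j}=\rho g_j-\Delta_j.$$
If $n$ is odd, put $\mu_n=\rho g_1$. This prior is Gaussian. With $j^*=\arg\max_jg_j$, we have $V^*\ge\rho\,\mathbb Eg_{j^*}+\tau\sqrt{2/\pi}$, where $\pi$ here is the usual constant.

Let $N_j$ be the number of samples given to pair $j$. In a single stage, the allocation is independent of $(g,\Delta)$. Reveal $g$ after sampling. Given $g$ and the allocation, the posterior mean $\hat\Delta_j$ is a centered Gaussian with variance $\tau^2v(N_j\tau^2)$, where $v(x)=x/(1+x)$. Hence
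$$\mathbb E\mu_J\le\mathbb E\max_j(\rho g_j+|\hat\Delta_j|)\le\rho\,\mathbb Eg_{j^*}+\mathbb E|\hat\Delta_{j^*}|+\mathbb E\sum_{j\ne j^*}\bigl(|\hat\Delta_j|-\rho(g_{j^*}-g_j)\bigr)_+.$$
The last term tends to $0$ as $\rho\to\infty$, uniformly over designs, because the variances are at most $\tau^2$.

The index $j^*$ is uniform and independent of the allocation, so $\mathbb EN_{j^*}\tau^2\le n/q\le3$. Concavity of $\sqrt v$ gives $\mathbb E|\hat\Delta_{j^*}|\le\tau\sqrt{2/\pi}\sqrt{3/4}$. For large $\rho$, we conclude that $V^*-\mathbb E\mu_J\ge\tau/10$. ∎

### Proof of Proposition 8

(a) Give one uniformly chosen arm the mean $h=\tau\ell_2^{1/4}/2$, and give all others the mean $0$. Apply Lemma 9(b) with $r=2$, $\kappa=\sqrt{\ell_2}$, $\mu=0$ and $x=h$. It gives $V_2=o(h)$. The means are nonnegative, so (F4) gives $V_{\rm RCT}\ge-o(\tau)$. Also $V_{\rm RCT}\le V_2$.

Now run the halving schedule from the upper bound in item 3, keeping the arms with the largest sample means in each stage. Stage $j$ gives each arm $t_j\ge c(3/2)^j/\tau^2$ samples. Each other arm beats the good arm with probability at most $e^{-t_jh^2/4}$. By Markov's inequality, the good arm is discarded in that stage with probability at most $2e^{-t_jh^2/4}$.

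The sum of these probabilities tends to $0$, because $h/\tau\to\infty$. The final margin is $O(\tau/\log n)$. So $V_\infty=(1-o(1))h$, and $\phi\to0$.

(b) Take $h=\tau\sqrt{\ell_2/40}$ and $a=h/(2\log n)$. Give $\lceil n/2\rceil$ arms the known mean $a\log n$. Give the others independent means $aZ_i$ as above. This prior is log-concave, and
$$\frac{V^*-a\log n}{a}=\mathbb E\bigl(\max_iZ_i-\log n\bigr)_+\longrightarrow\int_0^{1/2}\frac{1-e^{-u}}u\,du>0.44.$$

For two-stage designs, Lemma 9(b) with $\kappa=10$ allows $\bar\pi=e^{-2}$. The argument for (9), summed over the arms with random means, gives $V_2\le a\log n+e^{-2}a$. By item 3 of Theorem 7, $V_\infty\ge V^*-o(a)$. Thus $V_\infty-V_2\ge a/4$ for large $n$.

Finally, apply (F4) to the arms with known mean. This gives $V_{\rm RCT}\ge a\log n-C\tau\ell_2/\sqrt{\log n}$, and hence $V_\infty-V_{\rm RCT}\le C\tau\ell_2/\sqrt{\log n}$. Dividing the two bounds gives $1-\phi\ge c/\sqrt{\ell_2\log n}$. ∎
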